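# Sequential Max-Min Bilevel Linear Programming with Unknown Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a leader who repeatedly interdicts a follower whose *capacities*, the right-hand sides of his linear program, are unknown to her. She sees his responses but not his slacks, so her uncertainty set may never lose a dimension. We show that the greedy and robust policies of Borrero, Prokopyev and Sauré nevertheless learn quickly, because they carry out a Newton method in several variables. With $m$ unknown capacities they lose $\varepsilon$ or more in only $O(m\log(1/\varepsilon))$ periods. For integer data whose capacity ranges and subdeterminants are at most $B$, their time-stability is $O(m\log(mB))$. When $m\le B\le 3^{m/2}$, no policy, even a randomized one, improves on this by more than a constant factor. For real capacities we prove a polynomial bound that does not depend on their values. In maximum-flow interdiction with $n$ arcs it is $O(n^2\log n)$, and these policies can need $\Omega(n^2/\log n)$ periods. In contrast, one unknown matrix coefficient together with one unknown capacity can force every policy to take exponentially many periods.

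*Key words:* bilevel programming, interdiction, learning, unknown capacities, discrete Newton method, maximum flow

## 1. Introduction

In a max-min bilevel program a *leader* spends limited resources to raise the cost of a *follower*, who then solves a linear program. A standard example is maximum-flow interdiction (Wollmer 1964, Wood 1993), in which a patrol closes arcs to reduce a smuggler's shipments. Once the network is given, the smuggler's problem is determined by the arc capacities. These are hard to observe: seeing ten units cross an arc does not tell the patrol whether eleven could have crossed.

Borrero et al. (2019), extending Borrero et al. (2016), model repeated interdiction under incomplete information. They judge a policy by its *time-stability*, the period from which all of its actions are optimal. For unknown costs and activities, they show that *greedy and robust* policies have the best possible worst-case time-stability. Their proofs rest on the fact that each disappointing period reveals a new activity or a new linear equation on the unknown data.

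For unknown constraints, a response need only reveal an inequality. Their bounds for that case therefore require observed coefficients, equality constraints or observed slacks, and they leave open what happens otherwise. Later work treats more limited feedback (Yang et al. 2021), strategic evaders (Ketkov and Prokopyev 2020) and non-opposed objectives (Borrero et al. 2022). In these papers the unknowns are again costs or activities. Jabbari et al. (2016) and Bei et al. (2015) study linear programs with hidden constraints, with the aim of predicting a solution or finding a feasible one. The former show that their mistake bounds must depend on the precision of the data.

We ask how long learning takes when the *capacities* are unknown and only the responses are seen. To our knowledge this question has not been studied. Trying the leader's actions one by one gives only an exponential bound.

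Our answer starts from the observation that each period of a greedy and robust policy is a Newton step for a convex function of the capacities. The follower chooses the direction of the step, and the leader does not know the target value. The discrete Newton method in one variable is well understood (Radzik 1992, 1998, Dadush et al. 2023). We prove that in $m$ variables, with adversarial nonnegative directions, it is slower by a factor of only $O(m)$. This leads to the following results.

(i) The number of periods with loss at least $\varepsilon$ is $O(m\log(1/\varepsilon))$ (Theorem 1). Unknown costs and activities can be included at an additive price (Proposition 1).

(ii) For integer data, the resulting time-stability bound is optimal among all policies up to a constant factor, over a wide range of parameters (Theorem 2).

(iii) For real capacities, time-stability has a polynomial bound independent of their values (Theorem 3). In maximum-flow interdiction, the worst case of the greedy and robust policies is quadratic up to logarithmic factors (Theorem 4).

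(iv) No polynomial bound extends to general matrix uncertainty, even with two unknown numbers (Proposition 2).

Section 2 sets up the model and Section 3 analyzes the policies. Section 4 considers further unknown data, and Section 5 concludes. The longer proofs are in the appendices. References to numbered results of Borrero et al. (2019) follow its preprint version. Logarithms are to base 2 unless indicated.

## 2. Basic Model: Capacity Uncertainty

In each period $t=0,1,\dots$ the leader chooses $x^t$ from a compact set $X$ whose convex hull is a polytope. The follower has activities $A$ and constraints $C_F$. For a capacity vector $u\in\mathbb R^{C_F}$ let

$$Y(x,u):=\{y\in\mathbb R_+^{A}: Fy+Lx\le u\},\qquad z(x,u):=\min\{c^\top y: y\in Y(x,u)\}.$$

The true capacity vector is $f$, and the full-information value is $z^*:=\max_{x\in X}z(x,f)$. We make the following assumptions.

**A1:** The leader knows $X$, $c$, $F$, $L$ and a box $u^0\le f\le \bar f$. The two bounds coincide outside a set $D\subseteq C_F$ of $m\ge1$ constraints.

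**A2:** The value $z(x,u^0)$ is finite for every $x\in X$.

By **A2** and duality, for all $x\in X$ and $u\ge u^0$,

$$z(x,u)=\max\{\theta^\top(Lx-u):\theta\text{ is a vertex of }\Theta\},\qquad \Theta:=\{\theta\ge0: c+F^\top\theta\ge0\}.\tag{1}$$

Let $\gamma$ be the largest value of $\theta_d$ over $d\in D$ and vertices $\theta$ of $\Theta$. It bounds the marginal value of an unknown capacity.

REMARK 1. This is a special case of the matrix model of Borrero et al. (2019, Section 4). Take $u^0$ as the right-hand side and add a cost-free activity with upper bound one and unknown column $-(f-u^0)$. The follower may always perform it at level one.

**Example 1.** In maximum-flow interdiction on a network with $n$ arcs, $X\subseteq\{0,1\}^n$ lists the arc sets that the leader may remove. The follower maximizes the flow on an added return arc, subject to conservation, $y_a\le f_a$ and $y_a+Mx_a\le M$. Here $M$ is a known upper bound on the capacities. The matrix $(F;c^\top)$ is totally unimodular, so $\gamma\le1$. ■

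### 2.1. Feedback

Feedback is *Response-Perfect*: the leader sees an optimal solution $y^t$ of $z(x^t,f)$, and hence its cost $z^t$. She is not told which constraints in $D$ are binding. Our upper bounds allow the follower to break ties arbitrarily and adaptively. In our lower bounds his response is a fixed function of $x^t$, which is part of the instance.

The leader maintains lower bounds $u^t$ on $f$. An update is *valid* if

$$\max\{u^t,\;Fy^t+Lx^t\}\le u^{t+1}\le f,\tag{2}$$

where the maximum is componentwise. The *basic* update takes equality on the left. If $f$ is known to be integral, the *rounded* update rounds this vector up.

### 2.2. Optimality Criteria

The *loss* in period $t$ is $z^*-z^t\ge0$, and the *regret* is the sum of the losses. The *time-stability* $\tau^\pi$ of a policy $\pi$ is the first period from which all losses are zero. Following Borrero et al. (2019), a policy is *weakly optimal* if it minimizes the worst-case time-stability over instances of a given size. We establish this property up to a constant factor.

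## 3. Greedy and Robust Policies

A response is feasible for all capacity vectors above $u^t$ exactly when it lies in $Y(x,u^t)$. The policies of Borrero et al. (2019) therefore take the following form.

DEFINITION 1. A policy $\lambda$ belongs to $\Lambda$ if it uses valid updates and plays a maximizer $x^t$ in
$$z_R^t:=\max_{x\in X}z(x,u^t)$$
up to the first period $\xi^\lambda$ with $z^t=z_R^t$, and then repeats its last action.

Each period requires solving one full-information interdiction problem. Since $u^t\le f$, we have $z^t\le z^*\le z_R^t$. As in their work, period $\xi^\lambda$ therefore certifies optimality, and $\tau^\lambda\le\xi^\lambda$.

### 3.1. General Results

Fix $\lambda\in\Lambda$. For $t<\xi^\lambda$, let $\theta^t$ be a vertex attaining (1) at $(x^t,u^t)$, and set

$$\ell_t(u):=(\theta^t)^\top(Lx^t-u),\qquad e_t:=z_R^t-z^*,\qquad g_t:=(\theta^t)^\top(u^{t+1}-u^t).$$

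LEMMA 1. *For $s\le t<\xi^\lambda$,*

*(a) $g_t\ge z_R^t-z^t\ge e_t\ge0$, and $g_t>0$;*

*(b) $(\theta^t)^\top(u^t-u^s)\le e_s-e_t$.*

*Proof.* We have $\ell_t(u^t)=z_R^t$. By (2), $y^t\in Y(x^t,u^{t+1})$, so $\ell_t(u^{t+1})\le z^t$. Subtracting gives (a), because $z^t\le z^*\le z_R^t$ and $z^t\neq z_R^t$. Part (b) follows in the same way from $\ell_t(u^s)\le z(x^t,u^s)\le z_R^s$. ■

The function $\ell_t$ is tangent at $u^t$ to the convex function $u\mapsto\max_x z(x,u)$. Part (a) says that $u^{t+1}$ lies on or beyond the hyperplane where this tangent equals $z^*$. For $m=1$ that hyperplane is the Newton iterate, and Radzik's analysis shows that the product of residual and slope decreases geometrically. For $m>1$ the slopes need not be monotone, and we use the next lemma instead.

LEMMA 2. *Let $\theta^k\in[0,\gamma]^m$, $\Delta^k\in\mathbb R^m_+$ and $h_k>0$, for $k=1,\dots,T$, satisfy*

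$$(\theta^k)^\top\Delta^k\ge h_k,\qquad (\theta^k)^\top(\Delta^j+\dots+\Delta^{k-1})\le h_j-h_k\quad\text{for all } j<k.\tag{3}$$

*If $G\ge\gamma\sum_k\|\Delta^k\|_1$, then $T\le m\log(1+G^2/h_T^2)$.*

The proof constructs a nondecreasing positive vector, one coordinate of which at least doubles at every step.

THEOREM 1. *Let $\lambda\in\Lambda$, $\varepsilon>0$ and $\Gamma:=\gamma\|f-u^0\|_1$. The number of periods $t<\xi^\lambda$ with $g_t\ge\varepsilon$ is at most*
$$4m\log(1+2\Gamma/\varepsilon).$$
*The same bound holds for the number of periods with loss at least $\varepsilon$, and the regret is at most $\Gamma$.*

*Proof.* Split the periods with $g_t\ge\varepsilon$ into two groups. Put $h_t:=e_t$ in the group where $e_t\ge\varepsilon/2$, and $h_t:=e_t+\varepsilon/2$ in the other. In both cases $\varepsilon/2\le h_t\le g_t$.

Take $\Delta^t:=u^{t+1}-u^t$ and restrict all vectors to $D$. Within a group, the increments from period $s$ up to but excluding period $t$ sum to at most $u^t-u^s$. Hence Lemma 1(b) gives the second condition in (3). By Lemma 2, each group has at most $m\log(1+4\Gamma^2/\varepsilon^2)\le 2m\log(1+2\Gamma/\varepsilon)$ members.

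Finally, the loss is at most $g_t$ before period $\xi^\lambda$ and zero from then on, and $\sum_tg_t\le\Gamma$. ■

### 3.2. Integer Capacities and Weak Optimality

Suppose that $F$ and $c$ are integral, and that an integer $\kappa\ge1$ bounds the absolute value of every subdeterminant of $(F;c^\top)$. By Cramer's rule, every vertex of $\Theta$ has the form

$$\theta=p/q,\qquad p\in\{0,\dots,\kappa\}^{C_F},\quad q\in\{1,\dots,\kappa\}.\tag{4}$$

Let $\mathbb G(m,B)$ be the class of instances with binary $X$, data known to be integral, $m$ unknown capacities, $\kappa\le B$ and $\|\bar f-u^0\|_\infty\le B$.

THEOREM 2. *(i) On $\mathbb G(m,B)$, every $\lambda\in\Lambda$ with the rounded update satisfies*
$$\tau^\lambda\le\xi^\lambda\le4m\log(1+2mB^3).$$

*(ii) Let $3\le B\le3^{m/2}$. For every policy $\pi$, possibly randomized, there is an instance in $\mathbb G(m,B)$ on which the expected number of periods with loss at least one, and hence $\mathbb E[\tau^\pi]$, is at least $m\lfloor\log_3B\rfloor/4$.*

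*Thus, for $\max\{3,m\}\le B\le 3^{m/2}$, the best worst-case time-stability is $\Theta(m\log B)$, and greedy and robust policies attain it.*

*Proof.* (i) For $t<\xi^\lambda$, the number $g_t$ is positive and $u^{t+1}-u^t$ is integral. So $g_t\ge1/B$ by (4). Apply Theorem 1 with $\varepsilon=1/B$ and $\Gamma\le mB^2$.

(ii) We make the leader guess a password of length $K:=\lfloor\log_3B\rfloor\le m/2$, where a wrong guess reveals only its first wrong position. Set
$$a_k:=3^{K-k}\ \ (1\le k\le K),\qquad a_{K+1}:=0,\qquad M:=3^K,\qquad P:=\sum_{k=1}^Ka_k(M-a_k).$$
The leader has binary variables $x_{kd}$, for $k\le K$ and $d\le m$, with $\sum_dx_{kd}\le1$ and $\sum_kx_{kd}\le1$. The follower maximizes his profit $y_0$ over nonnegative $y_0,y_k,r_d$ subject to

$$y_0\le P+1,\qquad y_0\le\sum_{k=1}^Ka_ky_k,\qquad y_k\le M,\qquad y_k-r_d+Mx_{kd}\le M,\qquad r_d\le f_d .$$

The unknown capacities satisfy $f_d\in[0,M]$. Apart from the second constraint, every row of $(F;c^\top)$ has at most one $+1$, at most one $-1$, and zeros elsewhere. These rows form a totally unimodular matrix. Expanding along the remaining row gives $\kappa\le1+\sum_ka_k\le B$.

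The password is an injective map $\mu:\{1,\dots,K\}\to\{1,\dots,m\}$. It determines $f_{\mu(k)}=M-a_k$, and $f_d=M$ for all other $d$. A *guess* is another injective map $\nu$, played as the action with $x_{k\nu(k)}=1$ for all $k$. The guess $\mu$ holds the profit to $P$.

Suppose that $\nu$ first differs from $\mu$ at position $j$. Let the follower choose $y_0=P+1$ and

$$y_k=r_{\nu(k)}=\begin{cases}M-a_k,&k<j,\\ M-a_{j+1},&k=j,\\ M-a_j,&k>j,\end{cases}$$

with all other $r_d=0$. The capacities are respected, since $\nu(k)\notin\{\mu(1),\dots,\mu(j-1)\}$ for $k\ge j$, and $\nu(j)\ne\mu(j)$. Moreover,

$$\sum_ka_ky_k-P\ \ge\ a_j\Big(a_j-a_{j+1}-\sum_{k>j}a_k\Big)\ \ge\ a_j^2\Big(1-\frac13-\frac12\Big)>0.$$

The left side is an integer, so it is at least one. The response is therefore feasible and optimal, and it depends only on $\nu$ and $j$.

Every action is a partial matching. Extend each to a guess by a fixed rule. If that guess is wrong, the response above remains feasible and optimal, and the follower uses it. If it is right, his profit is at least $P$. So the full-information profit is $P$, and each wrong guess has loss one.

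Draw $\mu$ uniformly. By averaging, it suffices to consider deterministic policies. We may assume that the policy eventually guesses every $\mu$, since otherwise the expectation is infinite.

Fix $j$ and condition on $\mu(1),\dots,\mu(j-1)$. Until a guess is right in its first $j$ positions, all feedback is determined by this prefix. So the guesses with the right prefix try values in position $j$ in a fixed order. Since $\mu(j)$ is uniform on $m-j+1$ values, on average at least $(m-j)/2$ guesses first fail at position $j$. Summing over $j$ gives at least $K(m-K)/2\ge mK/4$. ■

The same instances, with $\varepsilon=1$ and $\Gamma\le mB^2$, show that Theorem 1 is tight up to a constant factor.

### 3.3. Real Capacities

With real capacities, the lower bounds can rise by arbitrarily small amounts, and Theorem 1 does not imply termination. The next result bounds $\xi^\lambda$ without any reference to the size or precision of $f$, $u^0$ or $L$.

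THEOREM 3. *Let $F$ and $c$ be integral, with $\kappa$ as above. Suppose also that each vertex of $\operatorname{conv}X$ equals $r/q'$ for an integer vector $r$ with $\|r\|_\infty\le\kappa$ and some $q'\in\{1,\dots,\kappa\}$. Let $N$ be $1+|C_F|$ plus the number of nonzero entries of $L$. Then, for arbitrary real $f$, $u^0$ and $L$, every $\lambda\in\Lambda$ satisfies*
$$\tau^\lambda\le\xi^\lambda\le40\,mN\log(N\kappa).$$

The proof evaluates all the tangents at one point, chosen with hindsight. The resulting slacks occupy only $O(N)$ scales. Lemma 2 limits the time that $e_t$ spends near each scale. Between two scales, each period moves the residual of some capacity permanently below a threshold, which can happen only $m$ times.

**Example 1 (continued).** In maximum-flow interdiction $\kappa=1$ and $N=O(n)$. With $u^0=0$, the basic policy is simple: treat the largest flow seen so far on each arc as its capacity, and interdict optimally. By Theorem 3, this rule finds and certifies an optimal interdiction within $O(n^2\log n)$ periods, whatever the family $X$. ■

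The quadratic growth is real, in contrast with the linear bound of Borrero et al. (2019) for unknown costs.

THEOREM 4. *In maximum-flow interdiction with $n$ arcs, $m$ of which have unknown capacity, every $\lambda\in\Lambda$ has $\tau^\lambda=O(mn\log n)$. For arbitrarily large $n$ there are instances, with a single budget constraint, on which every $\lambda\in\Lambda$ with the basic update has $\tau^\lambda=\Omega(n^2/\log n)$.*

In these instances the responses disclose nothing beyond the lower bounds, and the uncertainty set keeps dimension $m$ throughout.

## 4. Models with Further Uncertainty

### 4.1. Unknown Costs and Activities

Suppose now that $c$ is only known to lie in a polyhedron $\mathcal C^0\subseteq\mathbb R^A$. The leader observes $y^t$ and $z^t$, updates $u^t$ by (2), and sets $\mathcal C^{t+1}:=\{\hat c\in\mathcal C^t:\hat c^\top y^t=z^t\}$. In Definition 1 she replaces $z(x,u^t)$ by $\varphi_t(x,u^t)$, where

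$$\varphi_t(x,u):=\inf_{y\in Y(x,u)}\ \sup_{\hat c\in\mathcal C^t}\hat c^\top y.$$

An undiscovered activity corresponds to an unrestricted coordinate of $\mathcal C^t$. It is automatically excluded from the infimum, so its column is not needed until the follower uses it.

PROPOSITION 1. *Let $\eta>0$ and $Z\geq 0$. Suppose that $Lx\le u^0-\eta\mathbf 1_D$ and $z(x,f)\ge-Z$ for all $x\in X$, and put $\Gamma':=Z\|f-u^0\|_1/\eta$. Then the number of periods with loss at least $\varepsilon$ is at most*
$$\dim\mathcal C^0+4m\log(1+2\Gamma'/\varepsilon).$$

The first term is the bound of Borrero et al. (2019, Theorem 3) for known capacities. The two kinds of uncertainty thus contribute additively.

### 4.2. Matrix Uncertainty

In the general matrix model with finite $X$, a greedy and robust policy stops as soon as it repeats an action, since the earlier response is then robustly feasible. This gives the bound $|X|$. No bound polynomial in the encoding length is possible.

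PROPOSITION 2. *For every $p\ge1$ there is a family of instances with $O(p^2)$ variables and constraints and $O(p)$-bit integer data, in which only one coefficient and the capacity of the same constraint are unknown, with the following property. Under Response-Perfect feedback, every policy $\pi$, possibly randomized, has $\mathbb E[\tau^\pi]\ge(2^p-1)/2$ on some member of the family.*

The proof uses the familiar device of a hidden half-plane that cuts off one of many points in convex position. Related exponential lower bounds in other models appear in Bei et al. (2015) and Zhao et al. (2023).

## 5. Conclusions

Greedy and robust policies can learn quickly without ever learning an equation. When capacities are unknown, each response makes them take a Newton step. This gives the optimal order of time-stability for integer data in the range of Theorem 2, and a bound independent of the capacities for real data. One further unknown coefficient can destroy all polynomial guarantees.

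Three questions remain. The lower bound in Theorem 4 concerns greedy and robust policies only, and another policy might need just a nearly linear number of periods for maximum flows. The bound in Theorem 3 depends on $c$ through $\log\kappa$, which may be avoidable for minimum-cost flows. Finally, our lower bounds use the follower's choice among several optimal responses, and learning may be faster when his response is unique.

## Appendix A: Proofs for Section 3

**Proof of Lemma 2.** By (3), the $h_k$ are nonincreasing, each $\theta^k$ is nonzero, and $h_1\le G$. Define

$$v^k:=\frac{\mathbf 1}{m\gamma h_1}+\sum_{j<k}\frac{\Delta^j}{h_j^2},\qquad k=1,\dots,T+1.$$

The weights $\omega_j:=h_j^{-2}$, with $\omega_0:=0$, are nondecreasing. Summation by parts and (3) give

$$\begin{aligned}\sum_{j<k}\omega_j(\theta^k)^\top\Delta^j&=\sum_{j<k}(\omega_j-\omega_{j-1})(\theta^k)^\top(\Delta^j+\dots+\Delta^{k-1})\\&\le\sum_{j<k}(\omega_j-\omega_{j-1})(h_j-h_k)=\sum_{j<k}\frac{h_j-h_{j+1}}{h_j^2}\\&\le\sum_{j<k}\frac{h_j-h_{j+1}}{h_jh_{j+1}}=\frac1{h_k}-\frac1{h_1}.\end{aligned}$$

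Since $(\theta^k)^\top v^1\le1/h_1$, it follows that

$$(\theta^k)^\top v^k\le\frac1{h_k}\le(\theta^k)^\top(v^{k+1}-v^k).$$

Hence $v^{k+1}_d\ge2v^k_d$ for some $d$, and no coordinate decreases. We finish as in the determinant-potential argument for linear bandits (Dani et al. 2008). By the inequality of arithmetic and geometric means,

$$2^T\le\prod_{d=1}^m\frac{v_d^{T+1}}{v_d^1}\le\Big(1+\gamma h_1\sum_k\frac{\|\Delta^k\|_1}{h_k^2}\Big)^m\le\Big(1+\frac{G^2}{h_T^2}\Big)^m.\qquad■$$

Theorem 3 needs the following variant of a lemma that Radzik (1998) credits to Goemans.

LEMMA 3. *Let $\beta\in\mathbb R^N$, let $H\ge1$ be an integer, and put $\rho:=4NH$. The positive numbers $a^\top\beta$ with $a\in\mathbb Z^N$ and $\|a\|_\infty\le H$ are covered by at most $2N-1$ intervals of the form $[b_j/\rho,b_j]$ with $b_j>0$.*

*Proof.* Let $b_1$ be the largest of these numbers, and let $b_{j+1}$ be the largest one strictly below $b_j/\rho$, for as long as one exists. The corresponding intervals form a cover.

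Suppose that $b_1,\dots,b_{2N}$ exist, and write $b_j=(a^j)^\top\beta$. The $\rho^{2N}$ sums $\sum_jk_jb_j$ with $k_j\in\{0,\dots,\rho-1\}$ are distinct, because $(\rho-1)\sum_{i>j}b_i<b_j$. So the integer vectors $\sum_jk_ja^j$ are distinct. Their entries have absolute value at most $2NH(\rho-1)$. There are only $(\rho(\rho-1)+1)^N<\rho^{2N}$ such vectors, a contradiction. ■

**Proof of Theorem 3.** Fix a finite $T\le\xi^\lambda$ and consider the periods $t<T$. Put $Q:=m\kappa^2$. By (4), every positive entry of every $\theta^t$ lies in $[1/\kappa,\kappa]$.

*Step 1: a reference point.* For $d\in D$, let $t_d$ be the last period $t<T$ with $\theta^t_d>0$, or $0$ if there is none. Put $\hat u_d:=u_d^{t_d}$ for $d\in D$ and $\hat u_d:=f_d$ otherwise. The residuals $w^t:=\max\{\hat u-u^t,0\}$ are nonincreasing in $t$ and vanish outside $D$. We claim that

$$w^t_d\le\kappa e_t.\tag{5}$$

For $t\ge t_d$ the left side is zero. For $t<t_d$, Lemma 1(b) gives $\theta^{t_d}_dw_d^t\le e_t-e_{t_d}\le e_t$, and $\theta_d^{t_d}\ge1/\kappa$.

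Call $t$ *regular* if it differs from every $t_d$. At most $m$ periods are not regular. If $t$ is regular, then $t<t_d$ for every $d\in D$ with $\theta_d^t>0$. So on the support of $\theta^t$ we have $w^t=\hat u-u^t$ and $w^{t+1}=\hat u-u^{t+1}$. Thus

$$g_t=(\theta^t)^\top(w^t-w^{t+1}),\qquad \sigma_t:=z^*-\ell_t(\hat u)=(\theta^t)^\top w^t-e_t.$$

Lemma 1(a) and (5) now give, for regular $t$,

$$e_t\le g_t\le(\theta^t)^\top w^t\le Qe_t,\qquad 0\le(\theta^t)^\top w^{t+1}\le\sigma_t\le Qe_t.\tag{6}$$

In particular $e_t>0$, because $g_t>0$.

*Step 2: the slacks $\sigma_t$ occupy few scales.* For all $x\in X$,
$$(\theta^t)^\top(Lx-u^t)\le z(x,u^t)\le z_R^t=(\theta^t)^\top(Lx^t-u^t).$$
So $x^t$ maximizes $(\theta^t)^\top Lx$ over $X$, and some vertex $r/q'$ of $\operatorname{conv}X$ has the same value. Writing $\theta^t=p/q$ as in (4),

$$qq'\sigma_t=qq'z^*+q'p^\top\hat u-p^\top Lr.$$

This is an integer combination of $N$ fixed real numbers: $z^*$, the entries of $\hat u$, and the nonzero entries of $L$. Its coefficients are at most $\kappa^2$ in absolute value, and $1\le qq'\le\kappa^2$. By Lemma 3, there are at most $2N-1$ numbers $b_j>0$ such that every positive $\sigma_t$ lies in some interval $[b_j/(4N\kappa^4),b_j]$. Define the *windows*

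$$W_j:=\big[\,b_j/(4N\kappa^4Q),\ Qb_j\,\big].$$

The ratio of the endpoints of a window is $R:=4N\kappa^4Q^2$.

*Step 3: periods inside a window.* Fix $j$, consider the regular periods with $e_t\in W_j$, and let $t'$ be the first of them. Take $h_t:=e_t$ and $\Delta^t:=w^t-w^{t+1}$. Since $0\le\Delta^t\le u^{t+1}-u^t$, condition (3) follows from (6) and Lemma 1(b). By (5),
$$\kappa\sum_t\|\Delta^t\|_1\le\kappa\|w^{t'}\|_1\le Qe_{t'}.$$
Apply Lemma 2 with $\gamma=\kappa$ and $G=Qe_{t'}$. As $m<N$, the number of these periods is at most

$$m\log(1+Q^2R^2)=m\log(1+16N^2m^6\kappa^{20})\le m(4+8\log N+20\log\kappa).$$

*Step 4: periods outside all windows.* Let $t$ be regular with $e_t$ in no window. Let $b$ be the largest $b_j\le e_t$, or $0$ if there is none. Then $e_t>Qb$.

We also have $\sigma_t\le b$. This is clear if $\sigma_t=0$. Otherwise $\sigma_t\in[b_j/(4N\kappa^4),b_j]$ for some $j$. By (6), $e_t$ is at least the left endpoint of $W_j$, so it exceeds the right endpoint. Hence $\sigma_t\le b_j\le b$.

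By (6), some $d\in D$ has $\theta_d^tw_d^t\ge e_t/m$. For this $d$,

$$w^t_d\ge\frac{e_t}{m\kappa}>\kappa b,\qquad w_d^{t+1}\le\kappa\sigma_t\le\kappa b.$$

Since $w^t_d$ is nonincreasing, each pair $(d,b)$ arises at most once. There are at most $2Nm$ pairs.

Adding the three kinds of periods and using $N\ge2$,

$$T\le m+2Nm+(2N-1)m(4+8\log N+20\log\kappa)\le40\,mN\log(N\kappa).\qquad■$$

**Proof of Theorem 4.** The upper bound is Theorem 3 with $\kappa=1$ and $N=O(n)$.

For the lower bound, fix $p\ge1$ and put
$$K:=2^p,\qquad J:=\lceil K/p\rceil,\qquad \delta:=1/(p+2),\qquad \eta:=\delta^{K+1}.$$
Number the binary strings of length $p$ as $1,\dots,K$. Let $E:=\{1,\dots,p\}\times\{0,1\}$, and let $C_k\subset E$ consist of the $p$ pairs (position, bit) of string $k$.

For $1\le k\le K+1$ and $i\in E$, put $w^k_i:=\delta^{k'}$, where $k'$ is the least index with $k'\ge k$ and $i\in C_{k'}$. Put $w_i^k:=0$ if there is no such index. Then $w^{k+1}\le w^k$, and the two vectors agree outside $C_k$. Write $w(C):=\sum_{i\in C}w_i$ and $s_k:=w^{k+1}(C_k)$.

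*The network.* Besides the source and the sink, it has nodes $P_1,\dots,P_J$, nodes $Q_i$ for $i\in E$, a node $R_\alpha$ for each nonempty binary string $\alpha$ of length at most $p$, and a hub. The nodes of the strings of length $p$ are the *leaves* $R_1,\dots,R_K$. The arcs are as follows.

- From the source to each $P_b$, with removal cost $1$.
- From each $P_b$ to each $Q_i$. These are the unknown arcs. Their true capacity is $1$ and their initial interval is $[1-w_i^1,2]$.
- From $Q_{(j,e)}$ to each $R_\alpha$ such that $\alpha$ has length $j$ and ends in $e$.
- From each non-leaf $R_\alpha$ to $R_{\alpha0}$ and $R_{\alpha1}$.
- From the source to each leaf $R_k$, with capacity $p+s_k$.
- From each leaf to the hub, with removal cost $J$.
- Two arcs from the hub to the sink, with capacities $2p-\eta$ and $\eta$. The second has removal cost $JK-1$.

The budget is $JK-1$. Unspecified capacities equal $2p$, and unspecified removal costs exceed the budget. The number of arcs satisfies $K\le n\le3pJ+6K\le12K$.

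*The actions.* Let $(b,k)$ be the action that removes the source arcs of all $P_{b'}$ with $b'\ne b$ and the hub arcs of all leaves except $R_k$. The nodes $Q_i$ that reach $R_k$ are those with $i\in C_k$. If the lower bounds on the arcs leaving $P_b$ are $1-w_i$, the predicted flow under $(b,k)$ is therefore

$$2p-\max\{w(C_k)-s_k,\,0\}.$$

The true flow is $2p$. Let the follower send $p+s_k$ directly to $R_k$, and $1-w_i^{k+1}$ from $P_b$ to $Q_i$ for each $i\in C_k$. This flow has value $2p$ and saturates both arcs into the sink.

Removing the arc of capacity $\eta$ uses the whole budget and gives predicted and true flow $2p-\eta$. Every remaining action keeps two leaves, or one leaf and two nodes $P_b$. All lower bounds on unknown arcs are at least $1/2$, so such an action has predicted and true flow $2p$. Removing the small arc is thus the only optimal action.

*The run.* Say that $P_b$ is in *state* $k$ if its lower bounds are $1-w^k_i$. Initially every $P_b$ is in state $1$. Playing $(b,k)$ in state $k$ moves $P_b$ to state $k+1$ and leaves the others unchanged. In state $k$, the quantity $w^k(C_{k'})-s_{k'}$ is

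- at most $0$ if $k'<k$, because $w^k\le w^{k'+1}$;
- at least $p\delta^k(1-\delta)$ if $k'=k$;
- at most $(p-1)\delta^k+\delta^{k+1}$ if $k'>k$, because $C_{k'}\not\subseteq C_k$.

As $(p+1)\delta<1$, the middle bound exceeds the last. It also exceeds $\eta$. So, while some node is in a state $k\le K$, every greedy action has the form $(b,k)$ with $P_b$ in state $k$. The policy plays all $JK$ of these suboptimal actions, and $\tau^\lambda\ge K^2/p=\Omega(n^2/\log n)$. ■

## Appendix B: Proofs for Section 4

**Proof of Proposition 1.** Regard $\varphi_t(x,\cdot)$ as a function of the coordinates in $D$ on the set $u\ge u^0-\eta\mathbf 1_D$. It is convex and nonincreasing in $u$, and nonincreasing in $t$. Since $y=0$ is feasible and $c\in\mathcal C^t$, we have $-\infty<z(x,u)\le\varphi_t(x,u)\le0$. In particular, $z^t\le z^*\le z_R^t$ still holds.

Let $-\theta^t$ be a subgradient of $\varphi_t(x^t,\cdot)$ at the interior point $u^t$, and define $e_t$ and $g_t$ as before. Monotonicity gives $\theta^t\ge0$. Lowering coordinate $d$ by $\eta$ gives $0\ge z_R^t+\eta\theta_d^t$, so $\theta^t_d\le Z/\eta$. For $s\le t$,

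$$z_R^t+(\theta^t)^\top(u^t-u^s)\le\varphi_t(x^t,u^s)\le\varphi_s(x^t,u^s)\le z_R^s,$$

which is Lemma 1(b).

If $\hat c^\top y^t$ is not constant on $\mathcal C^t$, then $\dim\mathcal C^{t+1}<\dim\mathcal C^t$. This happens at most $\dim\mathcal C^0$ times. In every other period $z_R^t-g_t\le\varphi_t(x^t,u^{t+1})\le z^t$, which gives Lemma 1(a). The proof of Theorem 1 applies to these periods with $\gamma=Z/\eta$. ■

**Proof of Proposition 2.** Let $S:=2^p-1$. The leader has binary variables $x_{i0},x_{i1}$ with $x_{i0}+x_{i1}\le1$, for $i=0,\dots,p-1$. The follower maximizes $y_0$ over nonnegative variables subject to

$$y_0\le1,\qquad y_0-r_{ie}+x_{ie}\le1,\qquad y_0-q_{ii'}+x_{i1}+x_{i'0}\le2$$

for all $i,i'$ and $e\in\{0,1\}$, and

$$y_1\ge\sum_i2^ir_{i1},\qquad y_2\ge S\sum_i2^ir_{i0}+\sum_{i,i'}2^{i+i'}q_{ii'},\qquad \alpha y_1+y_2\le\beta.$$

Only $\alpha$ and $\beta$ are unknown. Their true values are $\alpha=2j$ and $\beta=S^2+j^2-1$ for some $j\in\{0,\dots,S\}$.

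An action with $x_{i0}+x_{i1}=1$ for all $i$ encodes the number $s=\sum_i2^ix_{i1}$. Given $y_0=1$, the smallest values allowed by the known constraints are
$$r_{ie}=x_{ie},\qquad q_{ii'}=x_{i1}x_{i'0},\qquad y_1=s,\qquad y_2=S(S-s)+s(S-s)=S^2-s^2.$$
At these values the unknown constraint reads $(s-j)^2\ge1$. Since $\alpha\ge0$, the follower can earn $1$ exactly when $s\ne j$. In that case let him use these values, which do not depend on $j$.

Extend every other action to an encoding of some $s$ by a fixed rule. If $s\ne j$, the same response is feasible and optimal, and he uses it.

Until the leader tries $s=j$, every period has positive loss and her feedback does not depend on $j$. For uniformly drawn $j$, this lasts at least $S/2$ periods on average. ■
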